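# The Label Value of a Black-Box Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many labels a black-box predictor can save when confidence intervals must stay valid whether or not the predictor is accurate. In a convex model, for every target and every procedure that uses $n$ labels, we show that a perfect predictor can be replaced by one trained on $O(n\sqrt D)$ further labels. Here $D$ is the effective dimension of the model. With finitely many label values and a known design, $O(n^2)$ labels always suffice, and this order is sharp.

For regression in a reproducing kernel Hilbert space, with an unknown design and unlabeled covariates, we bound the saving explicitly through the kernel eigenvalues. The bound is attained up to constants for every bounded kernel and every known design. In the Sobolev model of order $m$ in dimension $d$, the largest possible saving is a factor of exact order $n^{d/(4m+d)}$, whether or not the design is known.

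Finally, we determine the optimal interval length, up to a logarithm, for a conditional expected shortfall target as a function of predictor accuracy. For this target an untrusted predictor improves the rate polynomially, and the gain meets the localized form of our bound.

## 1 Introduction

Prediction-powered inference (PPI) combines $n$ labeled observations, $N$ unlabeled covariates, and a black-box machine-learning (ML) predictor $f$ (Angelopoulos et al., 2023). Its intervals are required to cover the target for every $f$ and are meant to be short when $f$ is good. The aim is to spend fewer labels.

Sui, Zhou, Zhou and Dai (2026) bring this approach to conditional functionals at a fixed covariate value. They localize a conditional moment with weights from a reproducing kernel Hilbert space (RKHS) and use predictions to reduce variance. Their minimax rate $n^{-1/2+d/(4m)}$ is the rate available from labels alone.

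This leaves a basic question open. The absence of a gain in rate could be caused by the validity requirement, by the model, or by the particular targets. If the target and the procedure are arbitrary and the predictor may be perfect, how many labels can the predictor replace?

We answer this question with three results.

1. **A bound for every target (Theorem 1).** In a convex model of effective dimension $D$, a predictor multiplies the number of labels by at most $O(1+\sqrt D)$. No smoothness of the target, estimating equation, or limit on the complexity of the predictor is assumed.

2. **The exact value in an RKHS (Theorem 2).** Let $\mu_j$ be the kernel eigenvalues, $R$ the radius of the RKHS ball, and $J_n$ the largest $J$ with $\sqrt J\le nR^2\mu_J$. A perfect predictor can be replaced by $O(\sqrt{1+J_n})$ copies of the data set, even if the design is unknown. For every kernel and known design, some target needs this many copies once $J_n$ exceeds a constant.

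3. **A conditional target that gains a power of $n$ (Theorem 3).** Fix $d_1$ covariates and average the conditional expected shortfall of a binary outcome over the other $d_2$. Up to a logarithm, the best interval length is $n^{-(2m-d_1)/(4m+2d_2)}$ without a predictor and $n^{-(2m-d_1)/(4m+d_2)}$ with an accurate but untrusted one.

Existing optimality results for inference with predictions concern specific problems. Lee and Kim (2026) treat moment equations, and Kania et al. (2026) treat tests of a simple null in the Gaussian sequence model. For linear functionals on convex classes, Donoho and Liu (1991) and Low (1997) show that one modulus of continuity governs both estimation and honest intervals, which leaves no room for a gain in the worst-case rate.

Quadratic gaps between verifying and learning are known in several settings. Goldwasser et al. (2021) exhibit one for agnostic learning, and Mutreja and Shafer (2023) prove a square-root lower bound in terms of VC dimension. Chiesa and Gur (2018) bound the savings from untrusted proofs through the length of the proof. Gerber and Polyanskiy (2024) observe a quadratic relation between goodness-of-fit testing and estimation in several classes. Jia and Polyanskiy (2025) prove the corresponding lower bound on testing for orthosymmetric convex sets in the Gaussian sequence model. To our knowledge, no earlier bound covers arbitrary targets, general convex models, and predictors of unrestricted complexity.

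Our upper bound builds on two known ideas. Sandroni (2003) used the minimax theorem to show that an uninformed forecaster can pass any finite-horizon test that passes the truth. His forecaster announces a mixture, which is not an i.i.d. law and so is not an admissible prediction here. We make the mixture nearly i.i.d. by conditioning on a training sample, as in the pinning arguments of Montanari (2008) and Raghavendra and Tan (2012) and the finite de Finetti theorem of Berta et al. (2024). We charge this step to the learning risk of the model, which gives the sharp factor $\sqrt D$. The same scale occurs in sample amplification (Axelrod et al., 2020).

Section 2 sets up the problem, and Section 3 describes the replacement procedure. Section 4 states the results, Section 5 discusses their consequences, and Section 6 concludes. All proofs are in the appendices.

## 2 Background

### 2.1 Notations

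We write $P^n$ for the $n$-fold product of $P$ and $P\tau$ for $\int\tau\,dP$. The Kullback–Leibler divergence is $\mathrm{KL}$, and $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. The length of an interval $\mathcal C$ is $|\mathcal C|$. We put $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on sample sizes or on predictor accuracy.

### 2.2 Prediction-Powered Framework

A *model* $\mathcal P$ is a set of laws for a labeled observation $Z=(X,Y)$. A *target* is any real function $\theta$ on the model. The data are $n$ i.i.d. labeled observations and $N$ further independent covariates with the same marginal law, called the *design*.

A *predictor* $f$ is an element of an arbitrary set, fixed independently of the data. It may be a regression function, a full conditional law, or a program that the analyst queries adaptively. A *procedure* gives a possibly randomized interval $\mathcal C_f$ for each $f$. The level $\alpha\in(0,1)$ is fixed throughout.

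**Definition 1.** A procedure is *valid* if
$$\mathbb P_P\{\theta(P)\in\mathcal C_f\}\ge1-\alpha\quad\text{for every }P\in\mathcal P\text{ and every }f.$$
It is *$(\varepsilon,\beta)$-precise* if for every $P\in\mathcal P$ there is a predictor $f_P$ with
$$\mathbb P_P\{|\mathcal C_{f_P}|\le\varepsilon\}\ge1-\beta.$$
It is *predictor-free* if $\mathcal C_f$ does not depend on $f$.

We call $f_P$ the perfect predictor. Precision is required only there, so our upper bounds apply to every procedure that is short under some notion of accuracy.

The design is *known* if it is the same for all $P\in\mathcal P$. A procedure can then simulate its own unlabeled covariates, and we may take $N=0$.

### 2.3 The RKHS Model

Let $\mathcal H$ be a separable RKHS on $\mathcal X$ with a measurable kernel satisfying $K(x,x)\le\kappa^2$. Let $\nu$ be a finite measure on $\mathcal X$, and write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. The kernel operator on $L^2(\nu)$ has eigenvalues $\mu_1\ge\mu_2\ge\cdots$, padded with zeros if needed, and $\sum_j\mu_j\le\kappa^2\nu(\mathcal X)$.

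For $\mu_j>0$, the orthonormal eigenfunctions $\phi_j$ can be chosen in $\mathcal H$ so that
$$\Big\|\sum_{j\le J}c_j\phi_j\Big\|_{\mathcal H}^2=\sum_{j\le J}\frac{c_j^2}{\mu_j},\qquad \|g-\Pi_Jg\|_\nu^2\le\mu_{J+1}\|g\|_{\mathcal H}^2, \tag{1}$$
where $\Pi_J$ projects onto $\phi_1,\dots,\phi_J$ (Steinwart and Scovel, 2012). Closed balls of $\mathcal H$ are compact in $L^2(\nu)$.

**Assumption 1.** The response lies in $[-1,1]$. The regression function $g(x)=\mathbb E[Y\mid X=x]$ lies in $\mathcal G=\{g:\|g\|_{\mathcal H}\le R\}$, where $\kappa R\le1/2$. The noise law is otherwise arbitrary. The design $\rho$ lies in a given nonempty set $\mathcal R$ of probability measures with $\rho\le\nu$.

Under Assumption 1, targets are arbitrary functions $\theta(\rho,g)$. The perfect predictor $f_g$ depends only on $g$, the usual case being $f_g=g$. A known design corresponds to $\mathcal R=\{\nu\}$.

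The *Sobolev model* is the following special case, with the kind of smoothness and design conditions used by Sui et al. (2026). The domain is $[0,1]^d$, and $\mathcal H$ is norm-equivalent to $H^m$ for an integer $m>d/2$. The set $\mathcal R$ consists of all designs with density in $[\rho_0,\rho_1]$, where $0<\rho_0\le1\le\rho_1$. We take $\nu$ to be $\rho_1$ times Lebesgue measure, so that $\mu_j\asymp j^{-2m/d}$.

## 3 Replacing the Predictor

Given a valid and precise procedure, we leave it unchanged and learn a predictor to feed into it. The learner is chosen to make the interval short, and it need not be accurate in any other sense.

**Algorithm 1.**

- **Step 1: Finite menu.** Choose a fine finite net $\mathcal N\subset\mathcal P$. For $P\in\mathcal P$ and $Q\in\mathcal N$, put $u(P,Q)=\mathbb P_P\{|\mathcal C_{f_Q}|\le\varepsilon\}$.
- **Step 2: Training.** Among randomized rules $\hat Q$ that map a training sample to $\mathcal N$, choose one that maximizes $\inf_P\mathbb E_P\,u(P,\hat Q)$. Apply it to the training sample.
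- **Step 3: Confidence interval.** Report $\mathcal C_{f_{\hat Q}}$, computed on an independent sample of the original size.

Conditionally on the training sample, $f_{\hat Q}$ is a fixed predictor. Algorithm 1 is therefore valid at the original level, and it uses no external predictor. It remains to determine how large the training sample must be for the interval to stay short.

## 4 Theoretical Guarantees

### 4.1 A Bound for Every Target in a Convex Model

Define the learning risk and the effective dimension of the model by
$$r(k)=\inf_{\hat P}\sup_{P\in\mathcal P}\mathbb E_P\,\mathrm{KL}\big(P\,\|\,\hat P(Z_1,\dots,Z_k)\big),\qquad D(k)=k\,r(k).$$
In a regular parametric model, $D(k)$ has the order of the number of parameters. The following proposition is the core of the argument.

**Proposition 1.** *Let $\mathcal P$ be convex and totally bounded in total variation. For each $Q\in\mathcal P$, let $\tau_Q$ be a $[0,1]$-valued statistic of $n$ observations with $Q^n\tau_Q\ge1-\beta$. For every $k\ge1$ and $\zeta>0$ there is a randomized rule $\hat Q$, based on $2k$ observations and taking finitely many values in $\mathcal P$, such that*
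$$\inf_{P\in\mathcal P}\mathbb E_P\big[P^n\tau_{\hat Q}\big]\ \ge\ 1-\beta-\frac n2\sqrt{\frac{r(k)}k}-\zeta .$$

**Theorem 1.** *Let $\mathcal P$ be convex and let $\theta$ be any target. Suppose that a valid $(\varepsilon,\beta)$-precise procedure exists with $n$ labeled observations and $N=0$, where $\varepsilon>0$. Let $\eta\in(0,1)$, and let $k\ge1$ satisfy*
$$k\ \ge\ n\sqrt{D(k)}/\eta. \tag{2}$$

*(a) If $\mathcal P$ is totally bounded in total variation, there is a valid, $(\varepsilon,\beta+\eta)$-precise, predictor-free procedure with $n+2k$ labeled observations.*

*(b) If $\mathcal P$ is dominated and $\theta$ is bounded, there is an estimator $\hat\theta$, based only on $n+2k$ labeled observations, with $\mathbb P_P\{|\hat\theta-\theta(P)|\le\varepsilon\}\ge1-\alpha-\beta-\eta$ for all $P\in\mathcal P$.*

Three comments help to interpret the theorem.

First, (2) holds for every $k\ge n^2r(0)/\eta^2$. For a known design and a finite label set $\mathcal Y$, we have $r(0)\le\log|\mathcal Y|$. If all laws have density at most $\Lambda$ relative to one probability measure, then $r(0)\le\log\Lambda$. In both cases $O(n^2)$ labels replace any predictor, however large the model is.

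Second, the theorem does not follow from accurate learning. Making $\hat Q^n$ close to $P^n$ in divergence would call for $r(k)\lesssim1/n$, that is, $k\gtrsim nD(k)$. At the sample size in (2), the divergence $n\,r(k)$ is still of order $\sqrt{D(k)}$. The learner succeeds because its error lies in a direction that the procedure cannot anticipate.

Third, Proposition 1 also turns goodness-of-fit tests into learners. Suppose that $P^n\tau_Q\le\beta$ whenever $P$ and $Q$ are more than $\varepsilon$ apart in some metric. Under (2), $\hat Q$ is then within $\varepsilon$ of $P$ except with probability $(\beta+\eta)/(1-\beta)$. No symmetry of the model is needed.

The order $n^2$ cannot be lowered, and convexity cannot be dropped. We say that a target is *$\varepsilon$-hard for $k$ labels* if every estimator using at most $k$ labels, and any number of unlabeled covariates, has error above $\varepsilon$ with probability at least $1/3$ under some law in the model.

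**Proposition 2.** *Fix $\beta\in(0,1)$ and $A\ge1$. There is $c>0$ such that the following holds for all large $n$.*

*(a) There is a convex model with binary labels and a known design, a target, and $\varepsilon>0$, such that a valid $(\varepsilon,\beta)$-precise procedure exists with $n$ labels and the target is $A\varepsilon$-hard for $cn^2$ labels.*

*(b) If the model need not be convex, $cn^2$ can be replaced by any prescribed number.*

### 4.2 The Exact Value of a Predictor in an RKHS

Define
$$J_n=\max\{J\ge1:\sqrt J\le nR^2\mu_J\},$$
with $J_n=0$ if the set is empty.

Theorem 1 does not settle the model of Assumption 1. Its noise law cannot be learned, and with an unknown design the model is generally not convex. Mixing two joint laws averages their regression functions with weights that depend on $x$, and the result may leave $\mathcal G$. Our proof handles this with a second martingale, taking values in $\mathcal H$.

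**Theorem 2.** *Suppose Assumption 1 holds.*

*(a) Let $\theta(\rho,g)$ be any target that has a valid $(\varepsilon,\beta)$-precise procedure with sample sizes $(n,N)$. For $\eta\in(0,1)$, put*
$$L=\big\lceil 9\sqrt{1+J_n}\,/\eta^2\big\rceil .$$
*Then there is a valid, $(\varepsilon,\beta+\eta)$-precise, predictor-free procedure with sample sizes $(4Ln,\,2LN)$.*

*(b) Suppose that $\mathcal R=\{\nu\}$, or that the model is the Sobolev model. Fix $\beta\in(0,1)$ and $A\ge1$. There are $c,J_0>0$ such that, whenever $J_n\ge J_0$, some target $\theta(g)$ and some $\varepsilon>0$ have both of the following properties:*

- *a valid $(\varepsilon,\beta)$-precise procedure exists with sample sizes $(n,0)$;*
- *the target is $A\varepsilon$-hard for $cn\sqrt{J_n}$ labels.*

*When $\mathcal R=\{\nu\}$, the constants $c$ and $J_0$ depend only on $\alpha$, $\beta$ and $A$.*

The midpoint of a valid $(\varepsilon,\beta+\eta)$-precise predictor-free interval has error at most $\varepsilon/2$, except with probability $\alpha+\beta+\eta$. The two parts therefore match when this sum is below $1/3$.

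**Corollary 1.** *In the Sobolev model, the largest factor by which a predictor can reduce the number of labels, over all targets $\theta(\rho,g)$, has exact order*
$$n^{d/(4m+d)}.$$
*Under Assumption 1 with $\nu(\mathcal X)$ fixed, the factor is $O(n^{1/3})$ for every kernel.*

Indeed, $\mu_j\asymp j^{-2m/d}$ gives $J_n\asymp n^{2d/(4m+d)}$. In general $J\mu_J\le\kappa^2\nu(\mathcal X)$, so $J_n^{3/2}\le n\nu(\mathcal X)/4$.

### 4.3 Optimal Intervals for a Conditional Target

The target in Theorem 2(b) is built for the proof and depends on $n$. We next give a fixed conditional target with a polynomial gain.

Work in the Sobolev model with $X=(V,W)\in[0,1]^{d_1}\times[0,1]^{d_2}$, where $d_1,d_2\ge1$. For an interior point $v_0$, define
$$\theta(g)=\int_{[0,1]^{d_2}}g(v_0,w)_+\,dw. \tag{3}$$
If $Y\in\{-1,1\}$, the conditional expected shortfall at level $1/2$ given $X=x$ is $2g(x)_+-1$. Thus $2\theta-1$ is that shortfall averaged over the subpopulation $V=v_0$, standardized to a uniform law for $W$. The quantity $\theta$ is also the value of the best individual accept-or-reject rule in this subpopulation.

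Let predictors be measurable functions into $[-1,1]$. Define $\varepsilon_n(\delta)$ as the infimum of those $\varepsilon$ for which some valid procedure satisfies $\mathbb P\{|\mathcal C_f|\le\varepsilon\}\ge1-\beta$ whenever $\|f-g\|_\infty\le\delta$. Put
$$\varepsilon_{\rm ver}=n^{-\frac{2m-d_1}{4m+d_2}},\qquad \varepsilon_{\rm est}=n^{-\frac{2m-d_1}{4m+2d_2}}.$$

**Theorem 3.** *Let $\alpha,\beta\in(0,1/8]$. For all large $n$, every $N\ge0$, and every $\delta\ge0$,*
$$\varepsilon_{\rm ver}+\frac{\delta\wedge\varepsilon_{\rm est}}{\log n}\ \lesssim\ \varepsilon_n(\delta)\ \lesssim\ \varepsilon_{\rm ver}+(\delta\wedge\varepsilon_{\rm est}).$$
*A single procedure attains the upper bound for all $\delta$. Every valid $(\varepsilon,\beta)$-precise predictor-free procedure has $\varepsilon\gtrsim\varepsilon_{\rm est}/\log n$.*

The interval is centered at the value implied by the predictor. The labels near $V=v_0$ are used to bound the predictor's error, which takes fewer labels than correcting it. The proof combines the distance estimates of Robins and van der Vaart (2006), the random-sign prior of Ingster and Suslina (2003), and the moment matching of Lepski et al. (1999).

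Setting $d_2=0$ in the exponents turns both rates into $n^{-1/2+d/(4m)}$, the rate of Sui et al. (2026). For $d_2\ge1$ they separate, and the predictor multiplies the labels by $n^{d_2/(4m+d_2)}$ up to logarithms.

## 5 Practical Implications

### 5.1 The Role of the ML Predictor

Theorems 1 and 2 convert ordinary minimax lower bounds into lower bounds for prediction-powered intervals. Suppose a target in the Sobolev model is $ck^{-a}$-hard for $k$ labels, for all large $k$. If $\alpha+\beta<1/3$, every valid $(\varepsilon,\beta)$-precise procedure then has
$$\varepsilon\gtrsim n^{-a(4m+2d)/(4m+d)}.$$
No improvement of the predictor can overcome this bound.

All our comparisons are between worst-case lengths over a model. They allow larger gains at particular distributions. They also allow larger gains in nonconvex models, such as the noiseless model used for Proposition 2(b).

### 5.2 The Role of Localization

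Suppose the design is known and the procedure reads labels only in a window $S$. Proposition 1 can be applied to the observations with all other labels erased, since erasure preserves convexity and total boundedness. Only the learning risk inside $S$ then matters. For finitely many label values, $r(0)\le\rho(S)\log|\mathcal Y|$, so a training size with $k\rho(S)\asymp\{n\rho(S)\}^2$ suffices. A predictor can at most square the local sample size.

The procedure that attains $\varepsilon_{\rm ver}$ uses a window of width $h\asymp n^{-2/(4m+d_2)}$ in $v$. With binary labels, Lemma 2 and (8) below give $r(k)\lesssim h^{2m}+h^{-d_2}/k$ on this window. Condition (2) then holds with $k\asymp nh^{-d_2/2}\asymp n^{1+d_2/(4m+d_2)}$. By Theorem 3, the target (3) attains this localized bound up to logarithms.

### 5.3 Unlabeled Data and Budgets

Theorem 2(a) enlarges the labeled and unlabeled samples by factors of the same order. It needs no condition relating $N$ to $n$. If labeled and unlabeled observations cost $c_l$ and $c_u$, a study with budget $c_ln+c_uN$ can be reproduced without the predictor at no more than $4L$ times that budget.

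## 6 Conclusion

In a convex model, validity against arbitrary predictors limits their value to the square root of the effective dimension. For RKHS regression with a known design this limit is exact for every kernel, and in the Sobolev model it is exact with an unknown design as well. A natural conditional target attains its localized form up to logarithms.

The learner in Algorithm 1 comes from a minimax argument, and we make no claim that it can be computed efficiently. It would be useful to know when it can. Other open questions are the exact value of a predictor in a general convex model and the logarithmic factor in Theorem 3.

## Appendix A. Technical Lemmas

We use the following bound several times. If $(x_t)$ is nonnegative and nonincreasing, then
$$\sum_{t=s}^{s+T-1}(x_t-x_{t+j})=\sum_{i=0}^{j-1}(x_{s+i}-x_{s+T+i})\le j\,x_s. \tag{4}$$

The first lemma is a standard form of the minimax theorem.

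**Lemma 1.** *Let $(P_\omega)_{\omega\in\Omega}$ be a dominated experiment, $\mathcal N$ a finite set of actions, and $u:\Omega\times\mathcal N\to[0,1]$ a payoff. Suppose that for every finitely supported prior some rule has Bayes payoff at least $v$. Then some randomized rule has expected payoff at least $v$ for every $\omega$.*

*Proof.* Let $\lambda$ be a $\sigma$-finite dominating measure. Randomized rules are tuples $(\pi_a)_{a\in\mathcal N}$ of nonnegative elements of $L^\infty(\lambda)$ that sum to one. They form a convex, weak-* compact set. The payoff $G(\omega,\pi)=\sum_au(\omega,a)P_\omega\pi_a$ is affine and weak-* continuous in $\pi$.

For finite $\Omega_0\subset\Omega$, the payoff vectors form a compact convex subset of $\mathbb R^{\Omega_0}$. If this set missed $[v,\infty)^{\Omega_0}$, strict separation would give a prior under which every rule has payoff below $v$. Hence the closed sets $\{\pi:G(\omega,\pi)\ge v\}$ have the finite intersection property. By compactness they have a common point. ∎

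The second lemma uses a leave-one-out argument in the style of Forster and Warmuth (2002).

**Lemma 2.** *Let $\mathcal V$ be a linear space of measurable functions of dimension at most $J$. There is an estimator $\hat g$, based on $k$ labeled observations, such that for every design $\rho$, whenever $|Y|\le1$ and $|g|\le1/2$,*
$$\mathbb E\|\hat g-g\|_\rho^2\le2\inf_{u\in\mathcal V}\|g-u\|_\rho^2+J/k.$$

*Proof.* Let $X_0$ be the evaluation point. Let $M$ be the orthogonal projection of $\mathbb R^{k+1}$ onto $\{(u(X_i))_{i=0}^k:u\in\mathcal V\}$, and put $\hat g(X_0)=\sum_{i\ge1}M_{0i}Y_i$. With $\mathbf g=(g(X_i))_{i=0}^k$,
$$\hat g(X_0)-g(X_0)=-[(I-M)\mathbf g]_0-M_{00}\mathbf g_0+\sum_{i\ge1}M_{0i}(Y_i-\mathbf g_i).$$
Given the covariates, the mean square of this error is at most
$$2[(I-M)\mathbf g]_0^2+\tfrac12M_{00}^2+\sum_{i\ge1}M_{0i}^2\ \le\ 2[(I-M)\mathbf g]_0^2+M_{00}.$$
Let $X_0\sim\rho$. By exchangeability, $\mathbb EM_{00}\le J/(k+1)$ and $\mathbb E[(I-M)\mathbf g]_0^2=\mathbb E|(I-M)\mathbf g|^2/(k+1)$. The last quantity is at most $\|g-u\|_\rho^2$ for every $u\in\mathcal V$. ∎

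The third lemma bounds the error of a given predictor from the data.

**Lemma 3.** *Let $\Pi$ project onto the span of orthonormal functions $\phi_1,\dots,\phi_J$ in $L^2(\nu)$. Suppose that $p=d\rho/d\nu\in[c_0,1]$, $|Y|\le1$, $|f|\le1$ and $n\ge2$. Put $\Delta=g-f$. There is a statistic $B$, computed without knowledge of $p$, such that*
$$\mathbb P\{\|\Pi(p\Delta)\|_\nu\le B\}\ge1-\alpha,$$
$$\mathbb P\Big\{B^2\le3\|\Pi(p\Delta)\|_\nu^2+32(\alpha^{-1}+\beta^{-1})\sqrt J/n\Big\}\ge1-\beta .$$
*Moreover, every $u\in L^2(\nu)$ satisfies*
$$c_0\|\Pi u\|_\nu\le\|\Pi(pu)\|_\nu+(1-c_0)\|u-\Pi u\|_\nu. \tag{5}$$

*Proof.* Put $\xi_i=\{Y_i-f(X_i)\}(\phi_j(X_i))_{j\le J}$. Its mean $v$ has $|v|=\|\Pi(p\Delta)\|_\nu$, and its covariance satisfies $\Sigma\preceq4I$. The statistic $U=\{n(n-1)\}^{-1}\sum_{i\ne l}\langle\xi_i,\xi_l\rangle$ has mean $|v|^2$ and variance
$$\frac{4v^\top\Sigma v}n+\frac{2\operatorname{tr}\Sigma^2}{n(n-1)}\le\frac{16|v|^2}n+\frac{64J}{n^2}.$$
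By Chebyshev's inequality, with probability at least $1-\alpha$,
$$\big|U-|v|^2\big|\le\frac{4|v|}{\sqrt{\alpha n}}+\frac{8\sqrt J}{\sqrt\alpha\,n}\le\frac{|v|^2}2+\frac{16\sqrt J}{\alpha n}.$$
Set $B^2=\{2U+32\sqrt J/(\alpha n)\}_+$. The display gives the first claim, and the same display with $\beta$ in place of $\alpha$ gives the second.

For (5), use $u-\Pi u\perp\Pi u$ to write
$$\langle\Pi(pu),\Pi u\rangle_\nu=\int p\,(\Pi u)^2d\nu+\int(p-1)(u-\Pi u)\,\Pi u\,d\nu,$$
and apply the Cauchy–Schwarz inequality to the left side and to the last term. ∎

The last lemma builds a hard target by a soft-covering argument (Wyner, 1975).

**Lemma 4.** *Let $\phi_1,\dots,\phi_J$ be orthonormal in $L^2(\nu)$, with $J\ge64$ and projection $\Pi$. Fix a design $\rho\le\nu$ and $a>0$. Suppose the model contains the laws with design $\rho$, labels in $\{-1,1\}$, and regression functions*
$$g_s=aJ^{-1/2}\sum_{j\le J}s_j\phi_j,\qquad s\in\{-1,1\}^J.$$
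*Then some target satisfying $|\theta(g)-\theta(g')|\le\|\Pi(g-g')\|_\nu$ is $(a/3)$-hard for $J/(20a^2)$ labels.*

*Proof.* The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives a set $\Omega\subset\{-1,1\}^J$ of even size at least $2^{J/8}$, with pairwise Hamming distances at least $J/8$. The corresponding functions are $a/\sqrt2$-separated in $L^2(\nu)$.

Let $k=\lfloor J/(20a^2)\rfloor$, and let $P_0$ have design $\rho$ and uniform labels. The likelihood ratio $\ell_s=\prod_{i\le k}\{1+Y_ig_s(X_i)\}$ is nonnegative, and $P_0^k\ell_s^2\le(1+a^2)^k\le e^{J/20}$.

Split $\Omega$ into pairs. Independently for each pair, send a random member to $\Omega_0$ and the other to $\Omega_1$. Let $\bar\ell_i$ be the average of $\ell_s$ over $\Omega_i$. Averaging over the random split gives
$$\mathbb E\,P_0^k(\bar\ell_0-\bar\ell_1)^2=\frac4{|\Omega|^2}\sum_{\text{pairs }\{s,s'\}}P_0^k(\ell_s-\ell_{s'})^2\le\frac{4e^{J/20}}{|\Omega|}.$$
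For some split, the two mixtures are therefore within total variation $(e^{J/20}2^{-J/8})^{1/2}\le1/3$. Unlabeled covariates have the same law under both and do not change this distance.

Define $\theta(g)=\min_{s\in\Omega_0}\|\Pi g-g_s\|_\nu$. It vanishes on $\Omega_0$ and is at least $a/\sqrt2$ on $\Omega_1$. For any estimator, the test that compares it with $a/(2\sqrt2)$ has error probabilities summing to at least $2/3$. Since $a/(2\sqrt2)>a/3$, the claim follows. ∎

## Appendix B. Proofs of the Results in Section 4

### B.1 Proof of Proposition 1

Let $\mathcal N\subset\mathcal P$ be a finite $(\zeta/n)$-net in total variation, and put $u(P,Q)=P^n\tau_Q$ for $Q\in\mathcal N$. A totally bounded model is dominated. By Lemma 1, it suffices to reach the stated payoff under each finitely supported prior.

Draw $P$ from such a prior and then draw $Z_1,Z_2,\dots$ i.i.d. from $P$. Let $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$ and $\bar P_t=\mathbb E[P\mid\mathcal F_t]$. This is the conditional law of $Z_{t+1}$ given $\mathcal F_t$. By convexity, it lies in $\mathcal P$.

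*Step 1: the Bayes risks.* Put $a_t=\mathbb E\,\mathrm{KL}(P\|\bar P_t)$. This is the conditional mutual information of $P$ and $Z_{t+1}$ given $\mathcal F_t$, so it is finite. For every $\mathcal F_s$-measurable law $Q$,
$$\mathbb E[\mathrm{KL}(P\|Q)\mid\mathcal F_s]=\mathbb E[\mathrm{KL}(P\|\bar P_s)\mid\mathcal F_s]+\mathrm{KL}(\bar P_s\|Q).$$
Taking $s=k$ and $Q$ an arbitrary estimator gives $a_k\le r(k)$. Taking $s=t+j$ and $Q=\bar P_t$ gives
$$\mathbb E\,\mathrm{KL}(\bar P_{t+j}\|\bar P_t)=a_t-a_{t+j}.$$
In particular, $(a_t)$ is nonincreasing.

*Step 2: the next $n$ observations are nearly i.i.d.* Let $\Gamma_t$ be the conditional law of $(Z_{t+1},\dots,Z_{t+n})$ given $\mathcal F_t$. The chain rule and Step 1 give
$$\mathbb E\,\mathrm{KL}(\Gamma_t\|\bar P_t^{\,n})=\sum_{j=0}^{n-1}(a_t-a_{t+j}).$$
By (4), the average of the right side over $k\le t<2k$ is at most $n(n-1)r(k)/(2k)$. Fix a deterministic $t$ that does at least as well as this average. The inequalities of Pinsker and Jensen yield
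$$\mathbb E\,\mathrm{TV}(\Gamma_t,\bar P_t^{\,n})\le\frac n2\sqrt{r(k)/k}.$$

*Step 3: the rule.* Let $\hat Q$ be the first point of $\mathcal N$ closest to $\bar P_t$. It is measurable, because each distance is continuous in the posterior weights. Also $\mathrm{TV}(\hat Q^n,\bar P_t^{\,n})\le\zeta$. Hence
$$\mathbb E[u(P,\hat Q)\mid\mathcal F_t]=\Gamma_t\tau_{\hat Q}\ge\hat Q^n\tau_{\hat Q}-\zeta-\mathrm{TV}(\Gamma_t,\bar P_t^{\,n}).$$
The first term on the right is at least $1-\beta$. Taking expectations completes the proof. ∎

### B.2 Proof of Theorem 1

For (a), let $\tau_Q$ be the conditional probability, given the data, that $|\mathcal C_{f_Q}|\le\varepsilon$. Condition (2) says that $n\sqrt{r(k)/k}\le\eta$. Proposition 1 with $\zeta=\eta/2$ shows that Algorithm 1 is $(\varepsilon,\beta+\eta)$-precise. Its validity was shown in Section 3.

For (b), take a finitely supported prior. The convex hull of its support is totally bounded, and its learning risk is at most $r(k)$. Part (a) gives an interval whose midpoint is within $\varepsilon/2$ of $\theta(P)$ with probability at least $1-\alpha-\beta-\eta$, for every $P$ in the hull.

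Project the midpoint onto a fixed compact interval containing $\theta(\mathcal P)$, and round it to a fixed finite $(\varepsilon/2)$-net of that interval. Lemma 1, with payoff $\mathbf 1\{|a-\theta(P)|\le\varepsilon\}$ for action $a$, gives one estimator for the whole model. ∎

### B.3 Proof of Proposition 2

Let $\rho=\nu$ be uniform on $\{1,\dots,J\}$. Take $\phi_j=\sqrt J\,\mathbf 1_{\{j\}}$ and $a=1$, so that the functions $g_s$ are all sign functions. Lemma 4 gives a target that is 1-Lipschitz in $L^2(\nu)$ and $(1/3)$-hard for $J/20$ labels.

For (a), take the model of all binary regression functions, and put $J=\lfloor c'n^2\rfloor$. By Lemma 3 with $p=1$, the interval $\theta(f)\pm B$ is valid. When $f=g$, its length is $O(c'^{1/4})$ with probability at least $1-\beta$. For small $c'$ this bound is below $1/(3A)$.

For (b), restrict the model and the predictors to sign functions, so that $Y=g(X)$. If $f$ agrees with all $n$ labels, report $\theta(f)\pm2\{\log(1/\alpha)/n\}^{1/2}$. Otherwise report $\mathbb R$.

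If $\rho(f\ne g)\le\log(1/\alpha)/n$, this interval always covers, since $\|f-g\|_\nu^2=4\rho(f\ne g)$. In the opposite case, agreement on all labels has probability at most $\alpha$. The procedure is thus valid. Its length at $f=g$ is below $1/(3A)$ for large $n$, whatever the value of $J$. ∎

### B.4 Proof of Theorem 2(a)

*Step 1: reductions.* Replace each label $Y$ by an independent random sign with conditional mean $Y$. This preserves $(\rho,g)$ and stays within the model, so we may assume that labels lie in $\{-1,1\}$.

Write $J=J_n$ and $N'=n+N$. The training sample will have $2Ln$ labeled and $LN'$ unlabeled observations. We obtain $Ln$ of the latter by discarding labels. Together with the sample for Step 3 of Algorithm 1, this fits within $(4Ln,2LN)$.

The actions are the points $g'$ of a finite $(\zeta/n)$-net of $\mathcal G$ in $L^2(\nu)$. The payoff is the probability under $(\rho,g)$ that $|\mathcal C_{f_{g'}}|\le\varepsilon$. Validity follows as in Section 3. The experiment is dominated because $\rho\le\nu$. By Lemma 1, it suffices to reach payoff $1-\beta-\eta$ under each finitely supported prior on $(\rho,g)$.

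*Step 2: two Bayes risks.* Let $\mathcal F_{t,u}$ be generated by $t$ labeled and $u$ unlabeled observations, and let $X$ be one further covariate. Define $\bar g_{t,u}=\mathbb E[g\mid\mathcal F_{t,u}]\in\mathcal G$ and
$$a(t,u)=\mathbb E\big(g(X)-\mathbb E[g(X)\mid\mathcal F_{t,u},X]\big)^2,\qquad b(t,u)=\mathbb E\|g-\bar g_{t,u}\|_{\mathcal H}^2 .$$
Both are nonincreasing in each argument, and $b\le R^2$.

Apply Lemma 2 with the span of $\phi_1,\dots,\phi_J$. By (1) and $\rho\le\nu$, for all $t\ge Ln$,
$$a(t,u)\le\bar r:=2R^2\mu_{J+1}+\frac J{Ln}\le\frac{3\sqrt{J+1}}n. \tag{6}$$
The last step uses the definition of $J_n$ and $L\ge\sqrt{J+1}$.

*Step 3: comparison with a law in the model.* Fix $(t,u)$, and abbreviate $\mathcal F=\mathcal F_{t,u}$ and $\bar g=\bar g_{t,u}$. Let $\Gamma$ be the conditional law, given $\mathcal F$, of a fresh data set of size $(n,N)$.

Let $\tilde\Gamma$ give the covariates the same joint law as $\Gamma$ does, but draw the labels independently with means $\bar g(X_i)$. Then $\tilde\Gamma$ is a mixture, over the posterior of $\rho$, of the sampling laws with parameters $(\rho,\bar g)$. Each of these laws belongs to the model, and they share one perfect predictor.

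To compare $\Gamma$ with $\tilde\Gamma$, reveal all fresh covariates first and then the labels in order. Under $\Gamma$, the $i$th label has conditional mean
$$M_i=\mathbb E[g(X_i)\mid\mathcal F,\ \text{all fresh covariates},\ Y_1,\dots,Y_{i-1}].$$
For sign variables with means $x,y\in[-1/2,1/2]$, the divergence is at most the chi-square divergence $(x-y)^2/(1-y^2)\le\frac43(x-y)^2$. The chain rule therefore gives
$$\mathbb E\,\mathrm{KL}(\Gamma\|\tilde\Gamma)\le\frac43\sum_{i=1}^n\mathbb E\{M_i-\bar g(X_i)\}^2 .$$

Let $G_i=\mathbb E[g\mid\mathcal F,X_i]\in\mathcal H$, so that $G_i(X_i)=\mathbb E[g(X_i)\mid\mathcal F,X_i]$. Orthogonality of martingale increments in $\mathbb R$ gives
$$\mathbb E\{M_i-G_i(X_i)\}^2=a(t,u)-a(t+i-1,\,u+N'-i)\le a(t,u)-a(t+n,\,u+N').$$
The reproducing property and orthogonality of martingale increments in $\mathcal H$ give
$$\mathbb E\{G_i(X_i)-\bar g(X_i)\}^2\le\kappa^2\,\mathbb E\|G_i-\bar g\|_{\mathcal H}^2=\kappa^2\{b(t,u)-b(t,u+1)\}.$$
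Consequently,
$$\mathbb E\,\mathrm{KL}(\Gamma\|\tilde\Gamma)\le\frac{8n}3\Big[a(t,u)-a(t+n,u+N')+\kappa^2\{b(t,u)-b(t,u+1)\}\Big]. \tag{7}$$

*Step 4: averaging.* Average (7) over $Ln\le t<2Ln$ and $0\le u<LN'$. By (4) and (6), each of the differences
$$a(t,u)-a(t+n,u)\qquad\text{and}\qquad a(t+n,u)-a(t+n,u+N')$$
has average at most $\bar r/L$. The difference of the $b$ terms has average at most $R^2/(LN')$. Since $\kappa R\le1/2$ and $n\le N'$, some deterministic pair $(t,u)$ satisfies
$$\mathbb E\,\mathrm{KL}(\Gamma\|\tilde\Gamma)\le\frac83\Big(\frac{6\sqrt{J+1}}L+\frac1{4L}\Big)\le\frac{50\sqrt{J+1}}{3L}\le\frac{50}{27}\eta^2 .$$
Hence $\mathbb E\,\mathrm{TV}(\Gamma,\tilde\Gamma)\le\eta\sqrt{25/27}$.

*Step 5: the rule.* Let $\hat g$ be the first net point closest to $\bar g$. For every $\rho\in\mathcal R$, the sampling laws under $(\rho,\bar g)$ and $(\rho,\hat g)$ are within total variation $n\|\bar g-\hat g\|_\nu\le\zeta$. By precision, $\tilde\Gamma\{|\mathcal C_{f_{\hat g}}|\le\varepsilon\}\ge1-\beta-\zeta$.

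The Bayes payoff is therefore at least $1-\beta-\zeta-\eta\sqrt{25/27}$. Taking $\zeta=\eta(1-\sqrt{25/27})$ completes the proof. ∎

### B.5 Proof of Theorem 2(b)

Put $c_0=1$ for a known design and $c_0=\rho_0/\rho_1$ in the Sobolev model. Let $J=\lfloor c'J_n\rfloor$ for a small constant $c'\in(0,1)$, and take $J_0$ large enough that $J\ge64$ and $n\ge2$. Choose $a$ and $J_1\ge J$ as follows.

- For a known design, take $a^2=\sqrt{J_n}/n$ and $J_1=J$.
- In the Sobolev model, take $a^2=R^2\mu_J\asymp c'^{-2m/d}\sqrt{J_n}/n$ and $J_1=J_n$.

In both cases $a^2\le R^2\mu_J$, so the functions $g_s$ of Lemma 4 lie in $\mathcal G$ by (1). That lemma gives a target $\theta$ that is $(a/3)$-hard for $J/(20a^2)$ labels. This number is at least $cn\sqrt{J_n}$, where $c>0$ depends on $c'$.

Given a predictor $f$ with values in $[-1,1]$, let $f^\circ$ be its $L^2(\nu)$ projection onto $\mathcal G$. Compute $B$ from Lemma 3, using $f^\circ$ and $\phi_1,\dots,\phi_{J_1}$, and report
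$$\theta(f^\circ)\ \pm\ c_0^{-1}\big\{B+2(1-c_0)R\sqrt{\mu_{J_1+1}}\big\}.$$
We have $|\theta(g)-\theta(f^\circ)|\le\|\Pi_{J_1}(g-f^\circ)\|_\nu$ and $\|g-f^\circ\|_{\mathcal H}\le2R$. The interval is therefore valid by (1), (5) and Lemma 3.

If $f=g$, then $B^2\lesssim\sqrt{J_1}/n$ with probability at least $1-\beta$. For a known design, the length is then $O(c'^{1/4}a)$. In the Sobolev model we also use $R^2\mu_{J_n+1}<\sqrt{J_n+1}/n$, and the length is $O(c'^{m/d}a)$. For small $c'$, both bounds are at most $\varepsilon:=a/(3A)$. ∎

### B.6 Proof of Theorem 3

Put $\gamma=m-d_1/2$. Choose bandwidths with integer reciprocals such that
$$h_{\rm ver}\asymp n^{-2/(4m+d_2)},\qquad h_{\rm est}\asymp n^{-1/(2m+d_2)}.$$
Then $h_{\rm ver}^\gamma\asymp\varepsilon_{\rm ver}$ and $h_{\rm est}^\gamma\asymp\varepsilon_{\rm est}$.

*Step 1: localization.* For a bandwidth $h$, let $I\subset[0,1]^{d_1}$ be a closed grid cube of side $h$ containing $v_0$, and put $S=I\times[0,1]^{d_2}$. Let $\mathcal V$ consist of the functions that vanish outside $S$ and are polynomials of degree below $m$ on each of the $h^{-d_2}$ grid cubes of $S$. Its dimension is of order $h^{-d_2}$. Write $\Pi$ for the projection onto $\mathcal V$.

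For $u\in H^m$,
$$\|u-\Pi u\|_{L^2(S)}\lesssim h^m\|u\|_{H^m},\qquad \|u(v_0,\cdot)\|_{L^2}\lesssim h^{-d_1/2}\big(\|u\|_{L^2(S)}+h^m\|u\|_{H^m}\big). \tag{8}$$
The first bound is the Bramble–Hilbert inequality, summed over the cubes. The second is the Sobolev embedding in the variable $v$, rescaled to $I$, then squared and integrated over $w$.

Since $x\mapsto x_+$ is 1-Lipschitz, all $g,g'\in\mathcal G$ satisfy
$$|\theta(g)-\theta(g')|\lesssim h^{-d_1/2}\|g-g'\|_{L^2(S)}+h^\gamma. \tag{9}$$

*Step 2: an interval that uses the predictor.* Take $h=h_{\rm ver}$. Let $f^\circ\in\mathcal G$ be closest to $f$ in $L^2(S)$, and put $\Delta=g-f^\circ$. Compute $B$ from Lemma 3 at level $\alpha/2$, using $f^\circ$ and $\mathcal V$.

Since $\Pi(p\Delta)=\Pi(p\Delta\mathbf 1_S)$, we can apply (5) to $\Delta\mathbf 1_S$. With (8), this gives $\|\Delta\|_{L^2(S)}\lesssim B+h^m$ with probability at least $1-\alpha/2$. By (9), for a suitable constant $C$ the interval
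$$\theta(f^\circ)\pm C\,(h^{-d_1/2}B+h^\gamma)$$
has coverage at least $1-\alpha/2$ for every $f$.

Suppose that $\|f-g\|_\infty\le\delta$. Projection onto a closed convex set is a contraction, so $\|\Delta\|_{L^2(S)}\le h^{d_1/2}\delta$. By Lemma 3, with probability at least $1-\beta$ the length is at most a constant times
$$\delta+h^{-d_1/2}\big(h^{-d_2/2}/n\big)^{1/2}+h^\gamma\asymp\delta+\varepsilon_{\rm ver}.$$

*Step 3: an interval that ignores the predictor.* Take $h=h_{\rm est}$, and apply Lemma 2 with $\mathcal V$ and the responses $Y\mathbf 1_S(X)$. The density bounds and (8) give
$$\mathbb E\|\hat g-g\|_{L^2(S)}^2\lesssim h^{2m}+h^{-d_2}/n\asymp h^{2m}.$$
Project $\hat g$ onto $\mathcal G$ in $L^2(S)$ and evaluate $\theta$ there. By (9) and Markov's inequality, an interval of fixed length $O(\varepsilon_{\rm est})$ around this value has coverage at least $1-\alpha/2$. Intersecting it with the interval of Step 2 proves the upper bound.

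*Step 4: reduction for the lower bound.* Use the uniform design, sign labels, and $f\equiv0$. Unlabeled covariates then carry no information.

Consider two priors on $\{g\in\mathcal G:\|g\|_\infty\le\delta\}$ whose mixture laws are within total variation $1/4$. Suppose that $\theta\le z$ under the first and $\theta\ge z+G$ under the second, each with prior probability at least $7/8$. We claim that $\varepsilon_n(\delta)\ge G$.

Otherwise some valid procedure achieves a length $\varepsilon<G$. Consider the event that its interval meets $(-\infty,z]$ and has length at most $\varepsilon$. Under the first mixture, this event has probability at least $1-\alpha-\beta-1/8\ge5/8$. Under the second, it has probability at most $\alpha+1/8\le1/4$. This contradicts the bound on total variation.

To construct the priors, take smooth compactly supported functions $\psi_1$ on $\mathbb R^{d_1}$ and $\psi_2$ on $(0,1)^{d_2}$. Let both be bounded by one in absolute value, with $\psi_1(0)=1$, $\psi_2\ne0$ and $\int\psi_2=0$. For the $J=h^{-d_2}$ indices $j\in\{0,\dots,h^{-1}-1\}^{d_2}$, put
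$$\Psi_j(v,w)=\psi_1\big((v-v_0)/h\big)\,\psi_2(w/h-j),\qquad g_t=a\sum_jt_j\Psi_j,\quad t\in[-1,1]^J.$$
The supports are disjoint, so $\|g_t\|_\infty\le a$ and $\|g_t\|_{\mathcal H}\lesssim ah^{-\gamma}$. Also
$$\theta(g_t)=c_\psi\,a\,J^{-1}\sum_j|t_j|,\qquad \sigma^2:=a^2\|\Psi_j\|_{L^2}^2\lesssim a^2h^d,$$
where $c_\psi=\int(\psi_2)_+>0$.

*Step 5: the term $\varepsilon_{\rm ver}$.* Take $h=h_{\rm ver}$ and $a=ch^\gamma$ with $c$ small. Compare $g=0$ with $g_t$ for independent uniform signs $t_j$. The argument of Step 4 used the length guarantee only under the first prior, and only validity under the second. It therefore applies here for every $\delta\ge0$.

For an independent copy $t'$ of $t$, the chi-square divergence of the mixture from the null satisfies
$$1+\chi^2=\mathbb E\Big(1+\sigma^2\sum_jt_jt_j'\Big)^n\le\cosh(n\sigma^2)^J\le\exp(Jn^2\sigma^4/2).$$
Since $Jn^2\sigma^4\lesssim c^4n^2h^{4m+d_2}\lesssim c^4$, the total variation is at most $1/4$ for small $c$. The two target values are $0$ and $c_\psi a$. Hence $\varepsilon_n(\delta)\gtrsim\varepsilon_{\rm ver}$.

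*Step 6: the term $(\delta\wedge\varepsilon_{\rm est})/\log n$.* We may assume $\delta>0$. Take $h=h_{\rm est}$ and $a=c(\delta\wedge h^\gamma)$. For small $c$, all $g_t$ lie in $\mathcal G$, satisfy $\|g_t\|_\infty\le\delta$, and have $n\sigma^2\le1/4$.

For each even $q\ge2$, there are probability measures $\lambda_0,\lambda_1$ on $[-1,1]$ with equal moments up to order $q$ and
$$\int|t|\,d\lambda_1-\int|t|\,d\lambda_0\ge c_1/q,$$
where $c_1>0$ is universal (Lepski et al., 1999; Cai and Low, 2011, Lemma 1). Let $q$ be the least even integer with $2^q\ge4J$, so that $q\asymp\log n$. Under prior $i$, draw the $t_j$ independently from $\lambda_i$.

Given the covariates, the labels in different $w$-cells are independent under each mixture. In cell $j$, the difference of the two mixture densities, relative to uniform signs, is
$$\sum_{E\subset\{1,\dots,n\}:\,|E|>q}\Big(\int t^{|E|}\,d(\lambda_1-\lambda_0)\Big)\prod_{i\in E}a\Psi_j(X_i)Y_i .$$
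The products are orthogonal under uniform signs. The squared $L^2$ norm of this difference, averaged over the covariates, is therefore at most
$$4\sum_{l>q}\binom nl\sigma^{2l}\le4\sum_{l>q}4^{-l}=\tfrac43\,4^{-q}.$$
Each cell contributes at most $2^{-q}$ to the total variation, and the sum over cells is at most $1/4$.

The prior means of $\theta$ differ by at least $c_1c_\psi a/q$. The prior variances are at most $c_\psi^2a^2/J$, and $q^2/J\to0$. By Chebyshev's inequality, Step 4 applies for large $n$ with $G=c_1c_\psi a/(2q)$. This gives $\varepsilon_n(\delta)\gtrsim(\delta\wedge\varepsilon_{\rm est})/\log n$, which together with Step 5 proves the lower bound.

A precise predictor-free procedure meets the length requirement for every $\delta$. Taking $\delta=1$ gives the last assertion of the theorem. ∎
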